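# How Independent Can Markov Sampling Be? Sharp limits for AIMS on every target distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many Bayesian samplers reuse stored samples to build a global proposal. Asymptotically Independent Markov Sampling (AIMS), due to Beck and Zuev, starts a random-walk Metropolis step from one of $N$ weighted samples, with the aim of producing nearly independent draws when $N$ is large. In this paper, we ask how large $N$ must be for the *most favourable* target on $\mathbb R^d$ and the best local proposal. We bound the acceptance rate by an explicit function of $d$ and $N$ alone, and show that Gaussians attain the bound within a factor $O(d^3)$. With subexponentially many samples, the best rate is $(16/27+o(1))^{d/2}$. The rate $2\Phi(-\ell/2)$ first becomes possible at $N^{1/d}\sim\sqrt d/\ell$. The smallest rejection rate has order $\min\{1,\sqrt d\,N^{-1/(d+2)}\}$, uniformly in $d$ and $N$. The superexponential sample size persists when the local proposal is learned from the samples. The examples include the asymptotically optimal scaling factor for Gaussian targets.

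## 1. Three viewpoints on a global proposal

Annealing methods reach a posterior through intermediate densities $\pi_0,\ldots,\pi_m$. In AIMS [1], a candidate at level $j$ is produced by selecting one of $N$ weighted samples from level $j-1$ and moving it by one random-walk Metropolis–Hastings (RWMH) step. The candidate then undergoes an independent Metropolis–Hastings test. Earlier work bears on this construction from three directions.

*Independence samplers:* Beck and Zuev proved that the acceptance rate of AIMS is at most the local acceptance rate, and at least $1/M$ if the target is at most $M$ times the global proposal [1, Theorem 3]. Neither bound says how many samples are needed. Their experiments, and those in [2], deteriorate as the dimension grows. The high-dimensional cost of importance sampling [3] and of independence sampling [4] is understood for a *given* target and proposal. This leaves open whether some targets are easy for AIMS.

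*Random walks:* Optimal scaling theory [5, 6] and spectral gap estimates [7] describe RWMH on structured targets. Closest to us in spirit are Fill and Janson [8], who show that stationary RWMH has positive lag-one autocorrelation on every target of finite variance. Their bounds do not depend on the dimension and do not concern mixtures of kernels.

*Mixtures:* The AIMS proposal resembles a kernel density estimate. For such estimates on the line, Devroye and Penrod [9] proved asymptotic lower bounds valid for all densities. Approximating a distribution by $N$ conditional distributions is also the soft covering problem of information theory [10], whose converse exponents are known for a given memoryless channel [11, 12]. We borrow two standard devices from that subject: truncation of likelihood ratios and subadditivity of fractional powers.

In this paper we optimize the acceptance rate of AIMS over *all* targets and *all* symmetric random-walk proposals, with no assumptions on smoothness, moments or shape. The key observation is that the local Metropolis test turns the covering problem into a convolution inequality with exactly the exponents of Young's inequality. The sharp constant in that inequality then gives the exact exponential rate.

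Section 2 fixes the setting and states the tools. Section 3 proves the bounds and their sharpness. Section 4 gives three examples, and Section 5 discusses the scope of the results.

## 2. AIMS at a fixed annealing level

### 2.1 The acceptance rate

Fix densities $\rho=\pi_{j-1}$ and $\pi=\pi_j$ on $\mathbb R^d$, with $\rho>0$ wherever $\pi>0$. The stored samples $X_1,\ldots,X_N$ each have distribution $\rho$. Unless stated otherwise, they may be arbitrarily dependent. Put
$$w=\frac{\pi}{\rho},\qquad S=\frac1N\sum_{i=1}^N w(X_i),\qquad \bar w_i=\frac{w(X_i)}{NS}.$$
If $S=0$, all $\bar w_i$ are set to zero. Terms of zero weight are read as zero throughout.

The local proposal from $x$ is $q(\cdot-x)$, where $q$ is an even probability density. Except in Theorem 5, $q$ does not depend on the samples. Define
$$g(x,y)=\frac{q(y-x)}{\max\{\pi(x),\pi(y)\}}$$
when $\pi(x)\pi(y)>0$, and $g=0$ otherwise. The continuous part of the RWMH kernel is $g(x,y)\pi(y)$. The local acceptance probability and its mean are
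$$a(x)=\int g(x,y)\pi(y)\,dy\le1,\qquad \bar a=\int a\,\pi .$$

The continuous part of the global proposal is $r\pi$, where
$$r(y)=\sum_i\bar w_i\,g(X_i,y),\qquad \int r\,\pi\le 1.$$
If the local step is rejected, AIMS stays at its current state $y$. Otherwise it accepts the candidate $y'$ with probability $\min\{1,r(y)/r(y')\}$. Given the samples, its stationary acceptance rate is therefore
$$\bar{\mathcal A}=\iint\min\{r(y),r(y')\}\,\pi(y)\pi(y')\,dy\,dy'. \tag{1}$$
In terms of the overlap $\Omega=\int\min\{r,1\}\,\pi$, we have
$$\Omega^2\le\bar{\mathcal A}\le\Omega. \tag{2}$$
The first inequality follows from $\min\{u,v\}\ge\min\{u,1\}\min\{v,1\}$, and the second from Jensen's inequality in $y'$.

*Remark 1.* The rate $\bar{\mathcal A}$ measures independence. The total variation distance between the law of two consecutive stationary states and $\pi\otimes\pi$ equals $1-\iint\min\{1,r(y),r(y')\}\pi(y)\pi(y')\,dy\,dy'$. This integral lies between $\Omega^2$ and $\bar{\mathcal A}$, so the distance lies between $1-\bar{\mathcal A}$ and $1-\bar{\mathcal A}^2$.

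### 2.2 Averaging over the samples

Since $\mathbb ES=1$, the formula $\mathbb E^*[Y]=\mathbb E[SY]$ defines an expectation. It removes the bias of self-normalization: for every $h\ge0$,
$$\mathbb E^*\sum_i\bar w_i h(X_i)=\int h\,\pi. \tag{3}$$
Our object of study is the best possible acceptance rate,
$$A(d,N)=\sup_{\rho,\pi,q}\mathbb E^*\bar{\mathcal A},\qquad X_1,\ldots,X_N\ \text{i.i.d.}$$
All our lower bounds on $A(d,N)$ use $\rho=\pi$, for which $\mathbb E^*=\mathbb E$.

*Remark 2.* For independent samples, let $N^{\rm eff}=N/\mathbb E_\rho[w^2]$ be the effective sample size. AIMS aims to keep it near $N/2$. Then
$$|\mathbb E\bar{\mathcal A}-\mathbb E^*\bar{\mathcal A}|\le (N^{\rm eff})^{-1/2},\qquad \mathbb E\bar{\mathcal A}\le2\,\mathbb E^*\bar{\mathcal A}+e^{-N^{\rm eff}/8}.$$
The first bound follows from $\operatorname{var}S\le1/N^{\rm eff}$. The second follows from Chernoff's bound for $P(S<1/2)$, using $e^{-t}\le1-t+t^2/2$ for $t\ge0$.

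### 2.3 Two classical inequalities

Below, $\kappa$ denotes a positive absolute constant that may change from line to line, and $\Phi$ is the standard normal distribution function.

*Sharp Young inequality* ([13, 14]; [15, Theorem 4.2]). Let $0<s<1$, $\sigma=(1+s)/2$ and $\tau=1-s$. For probability densities $f_1,f_2,f_3$ on $\mathbb R^d$,
$$\iint f_1(x)^\sigma f_2(y)^\sigma f_3(y-x)^\tau\,dx\,dy\le C_s^{d/2},\qquad C_s=\frac{(4s)^s}{(1+s)^{1+s}}. \tag{4}$$
Here $C_s$ is the product of the usual factors $p^{1/p}/p'^{1/p'}$ over $p=1/\sigma,1/\sigma,1/\tau$.

*Riesz rearrangement inequality* ([15, Theorem 3.7]). Let $U,V$ be independent and uniform on the unit ball, and put $\psi_d(c)=P(|U+cV|\le1)$. For sets $K,Q$ of finite positive volume,
$$\big|\{(x,y)\in K^2: y-x\in Q\}\big|\le|K||Q|\,\psi_d\big((|Q|/|K|)^{1/d}\big). \tag{5}$$

Two unit balls intersect in a pair of caps, so $\psi_d(c)=P(|U_1|\ge c|V|/2)$; compare [6]. In particular, $\psi_d$ is nonincreasing. The coordinate $U_1$ has density $b_d(1-t^2)^{(d-1)/2}$ with $\kappa\sqrt d\le b_d\le\sqrt d$, and $P(|V|\ge1/2)\ge1/2$. Hence
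$$\kappa\min\{1,c\sqrt d\}\le1-\psi_d(c)\le c\sqrt d. \tag{6}$$
As $d\to\infty$, $\sqrt d\,U_1$ is asymptotically standard normal and $|V|\to1$ in probability. By monotonicity,
$$\psi_d(\ell/\sqrt d)\to2\Phi(-\ell/2)\quad\text{uniformly in }\ell\ge0. \tag{7}$$

## 3. Limits on the acceptance rate of AIMS

A narrow local proposal covers little of the target, while a wide one is usually rejected. Our first result shows that no target escapes this conflict. Write
$$\nu=N^{2/d},\qquad B(d,N)=\begin{cases}N\,(16/27)^{d/2},&\nu\le9/8,\\[1mm] \left(\dfrac{1+\sqrt{1-1/\nu}}{2}\right)^{d/2},&\nu\ge9/8.\end{cases}$$
We also use
$$\lambda=\max\Big\{\frac23,\frac{1+\sqrt{1-1/\nu}}2\Big\},\qquad c_*=2\sqrt{1-\lambda}.$$
Checking the two cases gives
$$B(d,N)=N(c_*\lambda)^d,\qquad N(c_*^2\lambda)^{d/2}\le1,\qquad B(d,N)\le\Big(1-\frac1{4\nu}\Big)^{d/2}. \tag{8}$$

**Theorem 1.** *For all $d,N,\rho,\pi,q$, and any dependence between the samples,*
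$$\mathbb E^*\bar{\mathcal A}\le\big(\mathbb E^*\bar{\mathcal A}^2\big)^{1/2}\le B(d,N).$$

*Proof.* Take $s=1/\lambda-1\in(0,1/2]$, and let $\sigma,\tau$ be as in (4). Since $\min\{u,v\}\le\sqrt{uv}$ and $\tau\ge1/2$,
$$\bar{\mathcal A}\le\Big(\int r^{1/2}\pi\Big)^2\le\Big(\int r^\tau\pi\Big)^{1/\tau}.$$
Put $G(x)=\int g(x,y)^\tau\pi(y)\,dy$. Subadditivity of $t\mapsto t^\tau$ and Hölder's inequality give
$$\int r^\tau\pi\le\sum_i\bar w_i^\tau G(X_i)\le N^s\Big(\sum_i\bar w_iG(X_i)^{1/\tau}\Big)^\tau.$$
By Jensen's inequality and (3),
$$\mathbb E^*\bar{\mathcal A}^2\le N^{2s/\tau}\int G^{2/\tau}\pi .$$

Now we use the local Metropolis test. The maximum in the definition of $g$ is at least $\sqrt{\pi(x)\pi(y)}$, and $1-\tau/2=\sigma$. Thus, where $\pi>0$,
$$G\le\pi^{-\tau/2}F,\qquad F=\pi^\sigma*q^\tau .$$
The powers of $\pi$ cancel, leaving
$$\big(\mathbb E^*\bar{\mathcal A}^2\big)^{1/2}\le\big(N^s\|F\|_{2/\tau}\big)^{1/\tau}. \tag{9}$$
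The exponents $2/\tau$ and $1/\sigma$ are conjugate, so (4) and duality give $\|F\|_{2/\tau}\le C_s^{d/2}$. The right side of (9) is therefore at most $(\nu^sC_s)^{d/(2\tau)}$.

If $\nu\le9/8$, then $s=1/2$ and $(\nu^sC_s)^{1/\tau}=16\nu/27$. Otherwise $4\nu s=(1+s)^2$, and $(\nu^sC_s)^{1/\tau}=1/(1+s)=\lambda$. ∎

One might try to improve AIMS by taking several local steps. Even if the resulting proposal density could be evaluated at no cost, a bounded number of steps would leave the sample size superexponential.

**Corollary 1.** *Replace the local kernel by $n\ge1$ successive RWMH steps with even proposal densities $q_1,\ldots,q_n$. If $\mathbb E^*\bar{\mathcal A}\ge\alpha\in(0,1)$, then*
$$N\ge\left(\frac{d}{8\log\big((2^n-1)/\alpha\big)}\right)^{d/2}.$$

*Proof.* Along any path from $x$ to $y$, the product of the acceptance probabilities is at most $\min\{1,\pi(y)/\pi(x)\}$. Sum over the nonempty set $I$ of accepted steps, and bound the rejection probabilities by one. The continuous part of the kernel is then at most
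$$\min\{1,\pi(y)/\pi(x)\}\sum_{I\ne\emptyset}q_I(y-x),$$
where $q_I$ is the convolution of the $q_i$ with $i\in I$. This is $2^n-1$ times the continuous part of a single RWMH kernel.

Expression (1) is monotone and homogeneous in $r$. So Theorem 1 and (8) give $\alpha\le(2^n-1)e^{-d/(8\nu)}$. ∎

*Remark 3.* Theorem 1 has no analogue for an ordinary kernel density proposal. Let $q$ be uniform on the unit ball, and let $\rho=\pi$ be an equal mixture of $q$ and a very narrow spike at the origin. Without the local test, the samples in the spike propose essentially from $q$. As the spike narrows, the mean acceptance rate is at least $1/4-o(1)$, for every $d$ and $N$.

The next theorem shows that both branches of $B$, and hence the transition at $\nu=9/8$, are exact at the exponential scale.

**Theorem 2.** *Let $d\ge2$, $\rho=\pi=\mathcal N(0,\mathbb I)$ and $q=\mathcal N(0,c_*^2\mathbb I)$, with independent samples. Then $\mathbb E\bar{\mathcal A}\ge\kappa d^{-3}B(d,N)$ for every $N$. Consequently,*
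$$\kappa d^{-3}B(d,N)\le A(d,N)\le B(d,N).$$

*Proof.* Write $c=c_*$ and change variables by
$$x=\sqrt\lambda\,u-\tfrac c2v,\qquad y=\sqrt\lambda\,u+\tfrac c2v.$$
The Jacobian is $D=(c^2\lambda)^{d/2}$, and $D\le1/N$ by (8). Since $\lambda+c^2/4=1$, both marginals of the density $\Gamma(x,y)=\pi(u)\pi(v)/D$ equal $\pi$.

Let $T$ be the set of $(x,y)$ for which
$$\big||u|^2-d\big|\le1,\qquad\big||v|^2-d\big|\le1,\qquad|u\cdot v|\le1.$$
Under $\Gamma$, the lengths of $u$ and $v$ and the angle between them are independent. The $\chi^2_d$ density is at least $\kappa d^{-1/2}$ on $[d-1,d+1]$. The cosine of the angle has density at least $\kappa d^{1/2}$ on $[-\frac1{d+1},\frac1{d+1}]$. Hence $\Gamma(T)\ge\kappa d^{-3/2}$.

Since $c\sqrt\lambda\le1$, both $|x|^2$ and $|y|^2$ lie in $[d-2,d+2]$ on $T$. Therefore, on $T$,
$$e^{-3}D\,\Gamma(x,y)\le\pi(x)\pi(y)\le e^3D\,\Gamma(x,y),\qquad g(x,y)\ge e^{-3/2}c^{-d}.$$
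It follows that $p(y)=\pi\{x:(x,y)\in T\}$ satisfies $Np(y)\le e^3$ and $\int p\,\pi\ge\kappa d^{-3/2}D$.

Let $W$ be the set of $y$ such that $(X_i,y)\in T$ for some $i$. Because $Np$ is bounded,
$$\mathbb E\,\pi(W)=\int\big(1-(1-p)^N\big)\pi\ge\kappa N\int p\,\pi\ge\kappa d^{-3/2}ND.$$
On $W$ we have $r\ge e^{-3/2}/(Nc^d)$. By (1) and Jensen's inequality,
$$\mathbb E\bar{\mathcal A}\ge\frac{e^{-3/2}}{Nc^d}\big(\mathbb E\,\pi(W)\big)^2\ge\kappa d^{-3}N(c\lambda)^d.$$
By (8), this is the claim. ∎

A polynomial factor is too coarse when the acceptance rate is of order one, so we now use a finer argument. For $\Lambda>0$, let
$$n(y)=\#\{i:g(X_i,y)>\Lambda\}.$$
Markov's inequality and $a\le1$ give, for every realization of the samples,
$$\int n\,\pi\le N/\Lambda. \tag{10}$$
Splitting $\Omega$ according to whether $n(y)=0$, we obtain
$$\bar{\mathcal A}\le\frac N\Lambda+\sum_i\bar w_i\int g(X_i,y)\mathbf 1\{g(X_i,y)\le\Lambda\}\pi(y)\,dy. \tag{11}$$
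By (3), it follows that
$$\mathbb E^*\bar{\mathcal A}\le\frac N\Lambda+J(\Lambda),\qquad J(\Lambda)=\iint g\,\mathbf 1\{g\le\Lambda\}\,\pi(x)\pi(y)\,dx\,dy. \tag{12}$$

**Lemma 1.** *Let $\Lambda,L>0$ and $c=(L^2\Lambda)^{-1/d}$. There is $p\in[0,1]$ such that*
$$J(\Lambda)\le\frac3L+p\,\psi_d(c),\qquad1-\bar a\ge p\,\big(1-\psi_d(c)\big).$$

*Proof.* For $t,u>0$, put $K_t=\{\pi>t\}$ and $Q_u=\{q>u\}$. Let $I(t,u)$ be the left side of (5) for these sets. Then $I\le|K_t||Q_u|$, and
$$\iint|K_t||Q_u|\,dt\,du=1,\qquad\iint I(t,u)\,dt\,du=\bar a.$$
Let $R=\{(t,u):|Q_u|>c^d|K_t|\}$ and $p=\iint_R|K_t||Q_u|\,dt\,du$. On $R$, (5) gives $I\le|K_t||Q_u|\psi_d(c)$. This proves the second inequality.

For the first, write $M=\max\{\pi(x),\pi(y)\}$. Then $J(\Lambda)$ is the Lebesgue measure of
$$\{(x,y,t,u):\ x,y\in K_t,\ \ y-x\in Q_u,\ \ q(y-x)\le\Lambda M\}.$$
We divide this set into three parts.

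1. The points with $t\le M/L$ have measure at most $L^{-1}\iint q(y-x)(\pi(x)+\pi(y))\,dx\,dy=2/L$.
2. The points with $(t,u)\in R$ have measure at most $p\,\psi_d(c)$.
3. The remaining points satisfy $u<L\Lambda t$ and $|Q_u|\le c^d|K_t|\le c^d/t$. Their measure is at most $\int(L\Lambda t)\,|K_t|\,(c^d/t)\,dt=1/L$.

Adding the three bounds finishes the proof. ∎

**Theorem 3.** *As $d\to\infty$,*
$$\sup_{N\ge1}\Big|A(d,N)-2\Phi\big(-\tfrac12\sqrt d\,N^{-1/d}\big)\Big|\to0.$$
*The upper bound also holds for dependent samples. The limit is attained by Gaussian targets and proposals.*

*Proof.* Apply (12) and Lemma 1 with $L=d$ and $\Lambda=dN$:
$$\mathbb E^*\bar{\mathcal A}\le\frac4d+\psi_d\big(d^{-3/d}N^{-1/d}\big).$$
Since $d^{-3/d}\to1$, (7) gives the upper bound uniformly in $N$.

For the lower bound, pass to subsequences. It suffices to treat $\sqrt d\,N^{-1/d}\to\ell\in[0,\infty)$, since the case $\ell=\infty$ is trivial. Take
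$$\rho=\pi=\mathcal N(0,\mathbb I),\qquad q=\mathcal N(0,c^2\mathbb I),\qquad c=e^{2d^{-1/3}}N^{-1/d}.$$
Then $c\sqrt d\to\ell$. The shell $T=\{y:||y|^2-d|\le d^{2/3}\}$ satisfies $\pi(T)\to1$. For $y,z\in T$,
$$g(y+cz,y)\le c^{-d}\pi(z)/\pi(y)\le Ne^{-d^{2/3}}.$$

Let $r_0(y)\le r(y)$ retain only the terms with $(X_i-y)/c\in T$. For $y\in T$, its variance is at most $e^{-d^{2/3}}$. With $Z\sim\pi$ and $\xi\sim\mathcal N(0,1)$, its mean is
$$\mathbb E\Big[\min\big\{1,e^{-c\,y\cdot Z-c^2|Z|^2/2}\big\}\mathbf 1_T(Z)\Big]\longrightarrow\mathbb E\min\{1,e^{\ell\xi-\ell^2/2}\}=2\Phi(-\ell/2),$$
uniformly in $y\in T$.

Thus $r_0(Y)\to2\Phi(-\ell/2)$ in probability when $Y\sim\pi$ is independent of the samples. By (1) and Fatou's lemma, $\liminf\mathbb E\bar{\mathcal A}\ge2\Phi(-\ell/2)$. ∎

*Remark 4.* The function $2\Phi(-\ell/2)$ is the classical limiting acceptance rate of RWMH on product targets [5]. Here it is the optimum over all targets, and $\ell$ is set by the sample size. For example, the least $N$ for which some target allows the rate $2\Phi(-1.19)\approx0.234$ satisfies $N^{1/d}\sim\sqrt d/2.38$.

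We next determine how quickly the best-tuned AIMS can approach independence. The answer holds in every dimension and for every sample size.

**Theorem 4.** *For all $d,N\ge1$,*
$$\kappa\min\big\{1,\sqrt d\,N^{-1/(d+2)}\big\}\le1-A(d,N)\le3\sqrt d\,N^{-1/(d+2)}.$$

*Proof.* For the upper bound, let $\rho=\pi$ be uniform on the unit ball, and let $q$ be uniform on the ball of radius $c=N^{-1/(d+2)}$. Then $\bar a=\psi_d(c)$ and $g\le c^{-d}$. So $r(y)$ has mean $a(y)$ and variance at most $1/(Nc^d)=c^2$. This gives $\mathbb E(1-r(y))_+\le1-a(y)+c/2$. By (2) and (6),
$$1-\mathbb E\bar{\mathcal A}\le2\,\mathbb E(1-\Omega)\le2c\sqrt d+c\le 3c\sqrt d.$$

For the lower bound, take any $\rho,\pi,q$ and put $\varepsilon=\mathbb E^*(1-\Omega)$. By (2), it suffices to bound $\varepsilon$ from below, and we may assume $\varepsilon\le1/10$. Since $\Omega\le\int r\,\pi$, (3) gives $1-\bar a\le\varepsilon$.

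*Step 1: the fluctuations of $r$ are small.* For fixed $y$, the variables
$$\eta_i=\frac{w(X_i)}N\big(1-g(X_i,y)\big)$$
are i.i.d., with mean $\mu=(1-a(y))/N\ge0$ and sum $S(1-r(y))$.

We use the Marcinkiewicz–Zygmund inequality: independent, centred, integrable $\zeta_i$ satisfy $\mathbb E(\sum\zeta_i^2)^{1/2}\le2\sqrt2\,\mathbb E|\sum\zeta_i|$. This constant follows from symmetrization and [16]. Taking $\zeta_i=\eta_i-\mu$ gives
$$\mathbb E\Big(\sum\eta_i^2\Big)^{1/2}\le4\sqrt2\,\mathbb E\Big(\sum\eta_i-N\mu\Big)_++N\mu\le7\,\mathbb E\Big(\sum\eta_i\Big)_+ .$$
Integrating in $y$,
$$\int\mathbb E\Big(\sum\eta_i^2\Big)^{1/2}\pi(y)\,dy\le7\varepsilon. \tag{13}$$

*Step 2: large values of $g$ carry little mass.* Let $\Lambda=\max\{2,C_0N\varepsilon^2\}$ with $C_0=2\cdot10^5$. Let $r_1(y)$ be the sum of the terms of $r(y)$ with $g(X_i,y)>\Lambda$. For these terms $g\le2(g-1)$, so the Cauchy–Schwarz inequality gives
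$$Sr_1(y)\le2\sqrt{n(y)}\Big(\sum\eta_i^2\Big)^{1/2}.$$
Put $H=\{y:n(y)>10N/\Lambda\}$. By (13),
$$\mathbb E^*\int_{H^c}r_1\pi\le14\,\varepsilon\sqrt{10N/\Lambda}\le\frac1{10}.$$
By (10), $\pi(H)\le1/10$, and therefore
$$\int_Hr_1\pi\le\pi(H)+\int(r-1)_+\pi\le\frac1{10}+1-\Omega.$$
Hence $\bar a-J(\Lambda)=\mathbb E^*\int r_1\pi\le3/10$. Since $\bar a\ge 9/10$, we get $J(\Lambda)\ge1/2$.

*Step 3: the remaining mass forces local rejections.* In Lemma 1 with $L=12$, we must have $p\ge1/4$. By (6),
$$\varepsilon\ge1-\bar a\ge\kappa\min\big\{1,\sqrt d\,(144\Lambda)^{-1/d}\big\}.$$
If the minimum equals $1$, or if $\Lambda=2$, then $\varepsilon$ is bounded below by an absolute constant. Otherwise
$$\varepsilon^{d+2}\ge\frac{(\kappa\sqrt d)^d}{144\,C_0N}.$$
Taking roots proves the claim, because $d^{-1/(d+2)}$ is bounded away from zero. ∎

In practice the local proposal is fitted to the stored samples, for instance through their covariance matrix [2]. Our last theorem allows any such rule, including one with full knowledge of $\pi$.

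**Theorem 5.** *Let the samples be independent, and let $q$ depend on them in an arbitrary measurable way. Then*
$$\mathbb E^*\bar{\mathcal A}\le2\exp\Big(-\frac d{12\,\nu}\Big)+\frac{4\nu}{\sqrt{N^{\rm eff}}}.$$

*Proof.* Let $m=\lceil4\nu\rceil$, $s=1/m$, $\sigma=(1+s)/2$ and $\Lambda=LN$, with $L$ to be chosen. Define
$$\phi_i(z)=\min\Big\{1,\frac{\pi(X_i+z)}{\pi(X_i)}\Big\}\,\mathbf 1\big\{q(z)\le\Lambda\max\{\pi(X_i),\pi(X_i+z)\}\big\}.$$
Inequality (11) holds for every realization and every $q$. It reads
$$\bar{\mathcal A}\le\frac1L+\int q(z)\sum_i\bar w_i\phi_i(z)\,dz.$$

Let $\sum'$ denote summation over ordered $m$-tuples of distinct indices. If $0\le b_i\le b$, choosing the indices one at a time shows that
$${\sum}'b_{i_1}\cdots b_{i_m}\ge\Big(\sum_ib_i-(m-1)b\Big)_+^m.$$
Apply this with $b_i=\bar w_i\phi_i(z)$, and then use Jensen's inequality:
$$\bar{\mathcal A}\le\frac1L+(m-1)\max_i\bar w_i+\Big({\sum}'\int q\prod_{l=1}^m\bar w_{i_l}\phi_{i_l}\,dz\Big)^{1/m}.$$

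We can now eliminate $q$. Since $\min\{u,v\}\max\{u,v\}^s\le(uv)^\sigma$,
$$q(z)^{s}\phi_i(z)\le\Lambda^sh(X_i,z),\qquad h(x,z)=\pi(x)^{\sigma-1}\pi(x+z)^\sigma.$$
Consequently,
$$S\bar{\mathcal A}\le\frac SL+\frac{4\nu}N\max_iw(X_i)+(\Lambda W)^{1/m},\qquad W=\frac1{N^m}{\sum}'\int\prod_{l=1}^m w(X_{i_l})h(X_{i_l},z)\,dz.$$

By independence, and by (4) with duality in $f_3$,
$$\mathbb EW\le\int\Big(\int\pi(x)^\sigma\pi(x+z)^\sigma dx\Big)^mdz\le C_s^{md/2}\le\Big(\frac4{em}\Big)^{d/2}\le\frac{e^{-d/2}}N.$$
Here we used $(1+s)^{1+1/s}\ge e$. Also,
$$\mathbb E\max_iw(X_i)\le\big(N\,\mathbb E_\rho[w^2]\big)^{1/2}=N/\sqrt{N^{\rm eff}}.$$
Thus
$$\mathbb E^*\bar{\mathcal A}\le\frac1L+\frac{4\nu}{\sqrt{N^{\rm eff}}}+\big(Le^{-d/2}\big)^{1/m}.$$
Choose $L=e^{d/(2m+2)}$ and note that $m+1\le6\nu$. ∎

*Remark 5.* Suppose $d\ge5$ and $N^{\rm eff}\ge\gamma N$. By Theorem 5, a mean rate of at least $\alpha$ requires either that $N$ be bounded in terms of $\alpha$ and $\gamma$, or that
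$$N\ge\Big(\frac d{12\log(4/\alpha)}\Big)^{d/2}.$$
The first alternative cannot be dropped. If $N=1$ and $\rho=\pi$ is uniform on a set, then $q(z)=\frac12\pi(X_1+z)+\frac12\pi(X_1-z)$ gives $\bar{\mathcal A}\ge1/2$. Using this proposal amounts to sampling $\pi$ directly.

## 4. Illustrative Examples

### 4.1 The optimal scaling factor for a Gaussian target

Let $\rho=\pi=\mathcal N(0,\mathbb I)$ and $q=\mathcal N(0,c^2\mathbb I)$, with independent samples. Take $s,\sigma,\tau$ as in the proof of Theorem 1. Up to a factor independent of $c$, the function $F$ is $c^{ds}$ times a Gaussian density with covariance $(1/\sigma+c^2/\tau)\mathbb I$. Therefore
$$\|F\|_{2/\tau}\propto\chi(c)^{d/2},\qquad\chi(c)=c^{2s}(\tau+\sigma c^2)^{-\sigma}.$$
The function $\log\chi$ is strictly concave in $\log c$, with its maximum at $c^2=2s/\sigma=c_*^2$. Applying (4) at $c_*$ and then (9) gives
$$\mathbb E\bar{\mathcal A}\le B(d,N)\,\big(\chi(c)/\chi(c_*)\big)^{d/(2\tau)}.$$

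Let $d\to\infty$ with $N^{2/d}$ bounded, so that $s$ stays in a compact subset of $(0,1/2]$. By Theorem 2, any $c$ that achieves at least half of the best mean acceptance rate must have $\chi(c)/\chi(c_*)\to1$. Hence
$$c_{\rm opt}^2=\min\Big\{\frac43,\ 2-2\sqrt{1-N^{-2/d}}\Big\}+o(1).$$

The leading term is nondecreasing in $d$ and nonincreasing in $N$. These are the two trends observed numerically, for a Gaussian mixture, in [1, Section 4.2]. With polynomially many samples, $c_{\rm opt}\to2/\sqrt3$, in contrast with the scale $2.38/\sqrt d$ of ordinary RWMH.

### 4.2 The uniform distribution on a cube

Simple targets can need far more samples than the Gaussian. Let $\pi$ be uniform on $[0,1]^d$, and let $q$ be any fixed even density. For $R>0$, splitting the integral at $\|z\|_1=R$ gives
$$J(\Lambda)=\int q(z)\mathbf 1\{q(z)\le\Lambda\}\prod_{k=1}^d(1-|z_k|)_+\,dz\le e^{-R}+\Lambda\frac{(2R)^d}{d!}.$$
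Use (12) with $\Lambda=3N/\alpha$ and $R=\log(3/\alpha)$. Then $\mathbb E^*\bar{\mathcal A}\ge\alpha$ forces
$$N\ge\frac{\alpha^2}9\,\frac{d!}{(2\log(3/\alpha))^d}.$$
So the cube needs $N^{1/d}$ of order at least $d$, whereas order $\sqrt d$ suffices for the Gaussian.

### 4.3 Moderate dimensions

Theorem 1 contains no unspecified constants. The table gives rounded values of its bound, which apply to every target and every fixed local proposal.

| $d$ | $B(d,10^3)$ | $B(d,10^6)$ | least $N$ with $B(d,N)\ge1/2$ |
|---|---|---|---|
| 10 | $0.71$ | $0.92$ | $54$ |
| 20 | $0.20$ | $0.498$ | $1.05\cdot10^6$ |
| 50 | $6.5\cdot10^{-4}$ | $8.4\cdot10^{-3}$ | $2.1\cdot10^{24}$ |
| 100 | $4.1\cdot10^{-9}$ | $4.2\cdot10^{-7}$ | $1.8\cdot10^{63}$ |

The highest-dimensional experiment in [1] has $d=20$ and $N=4000$, for which $B\approx0.26$. It therefore lies just before the range in which the bound becomes prohibitive.

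## 5. Concluding Remarks

We have determined the best acceptance rate of AIMS over all targets and symmetric random-walk proposals in three senses: up to a polynomial factor when it is small, asymptotically exactly when it is of order one, and up to a constant factor in the rejection rate when it is close to one. No target allows a fixed positive rate with fewer than $(d/C)^{d/2}$ samples, where $C$ depends only on that rate.

The results concern a single annealing level, with $\pi_{j-1}$ and $\pi_j$ fixed and with samples whose marginal law is $\pi_{j-1}$. We have not analysed burn-in errors or the adaptive choice of the annealing schedule. Theorem 1, Corollary 1 and the upper bound in Theorem 3 allow Markov chain input. The lower bound in Theorem 4 and the bound in Theorem 5 are proved for independent input, as at the first level of AIMS. All of the limits rely on the local proposal being a random walk, so position-dependent local kernels are the natural place to seek a high-dimensional version of the method.
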